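# DISCO: Scoring Algorithms in Federated Learning at the Discrepancy Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

FLASH selects an algorithm for Federated Learning (FL) by averaging losses that the clients compute on small local samples. Averaging removes the variance of these losses but leaves their bias, which can be of order $n^{-1/2}$ with $n$ examples per client. We ask how much of this error is unavoidable, and show that the answer is given by combinatorial discrepancy. Consider $N$ arbitrarily heterogeneous clients, and let $K=\min\{n,\lceil\ln N\rceil\}$. For the hardest model class built from a VC class $\mathcal H$, the minimax error in the clients' average optimal loss is $\mathrm{disc}_{\mathcal H}(K)/\sqrt{nK}$, up to factors polynomial in the VC dimension and in $\ln K$. The upper bound needs one number from each client. The lower bound holds even if the server sees all the data. With enough clients, the error is about $1/n$ for decision trees and $n^{-1/2-1/(2p)}$ for ensembles of halfspaces in $\mathbb R^p$.

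## 1 INTRODUCTION

**Motivation.** FLASH [Alam et al., 2023] chooses an algorithm-hyperparameter (Alg-HP) configuration before any federated training takes place. Each client trains a configuration on a fraction of its own data. The server averages the resulting losses and projects the average to the full data size.

Adding clients does not make this average accurate. Suppose that a configuration chooses between a classifier and its negation, and that the labels are fair coins. The best attainable loss is $1/2$, but the expected training loss on $n$ examples is $1/2-\Theta(n^{-1/2})$ at every client.

A client need not report its loss, however. It can report any number computed from its sample. *What should it report, and how accurately can many small clients evaluate a configuration?*

**DISCO overview.** We answer this with a discrepancy-corrected score (DISCO). A client adds a correction to its training loss, and the server averages as in FLASH. The correction trades bias for variance, which the average then removes. The remaining error is governed by how evenly a set of points can be two-colored with respect to the base classifiers. Up to logarithmic and VC dimension factors, no procedure does better in the worst case.

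**Summary of contributions.**

- For every VC class $\mathcal H$, we construct a score from $n$ examples whose bias is $\tilde O(\mathrm{disc}_{\mathcal H}(n)/n)$ under every distribution. This is polynomially smaller than $n^{-1/2}$.
- We determine the minimax error as a function of $\mathcal H$, $n$ and $N$, up to the factors above. No similarity between clients and no shape of the loss curve is assumed.
- We obtain explicit rates for trees and halfspaces. They differ by a power of $n$, although both classes are learned at rate $n^{-1/2}$.

## 2 RELATED WORK

**Selection from local losses.** FLASH combines the loss projection of Sabharwal et al. [2016] with aggregation of local results, as in FLoRA [Zhou et al., 2022]. Its guarantees depend on the curvature of the loss curve and on Wasserstein distances between datasets. The optimistic bias of an empirical optimum is classical [Mak et al., 1999].

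**Many small samples.** The closest results concern $N$ coins, each tossed $n$ times. Tian et al. [2017] recover the distribution of their biases with Wasserstein error $O(1/n)$ for large $N$, and extend this to a fixed number of parameters. Vinayak et al. [2019] obtain the optimal error $1/\sqrt{n\ln N}$ in a range of larger $n$. Coins correspond to $|\mathcal H|=1$ here. An infinite class has infinitely many correlated parameters, and for general VC classes we know of no earlier bound that improves on the plug-in rate $n^{-1/2}$. We use the duality between polynomial approximation and moment matching developed by Lepski et al. [1999] and Cai and Low [2011].

**Discrepancy.** Matoušek et al. [2020] relate discrepancy to a factorization norm. Nikolov et al. [2013] use discrepancy to characterize the error of private query answering. Our use of restricted invertibility follows Nikolov and Talwar [2015]. Lemma 1 adapts a sampling argument of Rudelson and Vershynin [2007], and Lemma 2 uses reweighting in the style of Welzl [1988].

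**Quantum mean estimation.** Algorithm 2 is classical, but its clipped phases and Fourier transform come from the quantum estimators of Jordan [2005] and Cornelissen et al. [2022]. The principle that query algorithms yield low-degree polynomials is due to Beals et al. [2001].

## 3 SCORING FORMULATION IN FL

Let $\mathcal H$ be a nonempty class of measurable classifiers $h:\mathcal X\to\{\pm1\}$ with VC dimension at most $d$, where $d\ge1$. We take $\mathcal H$ countable to avoid measurability questions. For an example $z=(x,y)$ with $y\in\{\pm1\}$, put $A(h,z)=A_h(z)=y\,h(x)$. We write $Pf$ for the mean of $f$ under $P$, and $\mu_P=(PA_h)_{h\in\mathcal H}$.

An *ensemble* is a finitely supported vector $w\in\mathbb R^{\mathcal H}$ with $\|w\|_1\le1$. It predicts $\mathrm{sign}(w_h)h(x)$ with probability $|w_h|$, and otherwise tosses a coin. Its error rate is $(1-\langle w,\mu_P\rangle)/2$.

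As in FLASH, an Alg-HP configuration specifies a model class $\mathcal W$. Here $\mathcal W$ is any nonempty set of ensembles, for instance $\mathcal H$ itself. Its optimal loss is

$$V(P)=v(\mu_P),\qquad v(\mu)=\inf_{w\in\mathcal W}\frac{1-\langle w,\mu\rangle}{2}.$$

The function $v$ is 1-Lipschitz in the supremum norm.

Client $i$ holds $n$ independent examples from an arbitrary distribution $P_i$, independently of the other clients. The server wants to know

$$\bar V=\frac1N\sum_{i=1}^N V(P_i).\tag{1}$$

This is FLASH's equally weighted score with exact training and unlimited local data. If the clients share one distribution, it is also the optimal federated loss. We study

$$\sigma^*(\mathcal H,n,N)=\sup_{\mathcal W}\ \inf_{\hat V}\ \sup_{P_1,\dots,P_N}\mathbb E|\hat V-\bar V|,\tag{2}$$

where $\hat V$ may be any randomized function of all $nN$ examples.

Two measures of $\mathcal H$ will appear. The first is the discrepancy

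$$\mathrm{disc}_{\mathcal H}(k)=\max_{S\subseteq\mathcal X,\ |S|\le k}\ \min_{\chi\in\{\pm1\}^S}\ \max_{h\in\mathcal H}\Big|\sum_{x\in S}\chi_xh(x)\Big|.$$

For the second, recall that $\gamma_2(B)$ is the least value of $\max_h\|a_h\|_2\cdot\max_z\|\phi_z\|_2$ over factorizations $B(h,z)=\langle a_h,\phi_z\rangle$. Let $\gamma(k)$ be the largest $\gamma_2$ norm of a matrix $(h(x_i))_{h\in\mathcal H,\,i\le k}$. It is nondecreasing and at least 1.

## 4 DISCO FRAMEWORK

DISCO has an integer parameter $k$ with $2\le k\le n/8$. A larger $k$ lowers the bias and raises the variance. The construction has three stages.

Firstly, the client reduces $\mathcal H$ to a finite set $G$ of representatives. When working with $G$, we identify examples that have the same column $(A(h,z))_{h\in G}$, so all matrices are finite. Put $\Gamma=2\gamma(k)$ and

$$\mathcal B=\Gamma\cdot\mathrm{conv}\{st^{\top}:s,t\text{ sign vectors}\}.$$

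Every $B\in\mathcal B$ has $\gamma_2(B)\le\Gamma$, and hence entries bounded by $\Gamma$.

Secondly, the client learns a surrogate $\bar B\in\mathcal B$ that is close to $A$ in mean square under its own distribution. The residual $A-\bar B$ has small variance, so a sample average estimates it well.

Finally, the surrogate's contribution depends only on the mean $P\phi$ of a feature map. The client cannot estimate this mean accurately enough. It can, however, produce a number whose *expectation* is nearly what it would be if $P\phi$ had been observed with very little Gaussian noise. Algorithm 2 does this. Below, $\mathrm{clip}_r$ denotes projection onto $[-r,r]$.

**Algorithm 1** DISCO score at one client

1. Take disjoint samples $S_1,S_2,S_3,S_4$ of sizes $k$, $k$, $\lfloor n/4\rfloor$ and $2(k+1)b$, where $b=\lfloor n/(6k)\rfloor$.
2. In a fixed enumeration of $\mathcal H$, let $h^\circ$ be the first classifier that agrees with $h$ on $S_1$. Set $G=\{h^\circ:h\in\mathcal H\}$ and $\omega_0\equiv1$ on $G$.
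3. For $t=1,\dots,k$, choose $B_t$ by Lemma 1 for the distribution $\pi_t\propto\omega_{t-1}$. Then read the next example $z_t$ of $S_2$ and set
$$e_t(h)=\frac{(A-B_t)(h,z_t)^2}{4\Gamma^2},\qquad \omega_t(h)=\omega_{t-1}(h)\,(1+e_t(h)).$$
4. Factor $\bar B=\frac1k\sum_tB_t$ as $\langle a_h,\phi(z)\rangle$, with $\|a_h\|_2\le\Gamma$ and $\|\phi(z)\|_2\le1$.
5. Let $\hat P$ be the empirical distribution of $S_3$, and let $r=k\sqrt{d/n}$. Define
$$\tilde\mu_\zeta(h)=\hat PA_h+\langle a_{h^\circ},\zeta-\hat P\phi\rangle,\qquad g(\zeta)=\frac1r\,\mathrm{clip}_r\big(v(\tilde\mu_\zeta)-V(\hat P)\big).$$
6. **Output** $T=V(\hat P)+r\cdot\mathrm{SIM}(g,\phi,S_4)$.

**Algorithm 2** SIM$(g,\phi,S_4)$

1. Set $R=k/6$, $\beta=\lceil8\ln k\rceil$ and $\tau=e\beta/(R\sqrt b)$. Let $\varrho$ be the density of $\mathcal N(0,I/(4\tau^2))$ on the feature space.
2. Split half of $S_4$ into $k+1$ blocks of size $b$, with feature means $\bar\phi_0,\dots,\bar\phi_k$.
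3. With $Y_j(u)=\mathrm{clip}_R\langle u,\bar\phi_j-\bar\phi_0\rangle$, define
$$\Psi(u)=\sqrt{\varrho(u)}\;e^{\mathrm i\langle u,\bar\phi_0\rangle}\sum_{l=0}^k\frac{\mathrm i^l}{l!}\,Y_1(u)\cdots Y_l(u).$$
4. Define $\Psi'$ in the same way from the other half.
5. **Output** $\mathrm{Re}\int g\cdot\mathcal F\Psi\cdot\overline{\mathcal F\Psi'}$, where $\mathcal F$ is the unitary Fourier transform.

## 5 THEORETICAL ANALYSIS

We state the results here and prove them in the Supplementary Material.

**Preliminaries.** The symbols $c$ and $C$ denote positive absolute constants that may change between occurrences. Throughout, $K=\min\{n,\lceil\ln N\rceil\}$.

For a matrix with $m\ge2$ rows, the hereditary discrepancy lies between $c\gamma_2/\ln m$ and $C\gamma_2\sqrt{\ln m}$ [Matoušek et al., 2020]. By Sauer's lemma, $\mathcal H$ induces at most $(k+1)^d$ distinct rows on $k$ points. Therefore

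$$\frac{c\,\gamma(k)}{d\ln(2k)}\le\mathrm{disc}_{\mathcal H}(k)\le C\gamma(k)\sqrt{d\ln(2k)}.\tag{3}$$

**Bias Analysis.** The first lemma turns exact factorizations on all sets of $k$ points into one approximate factorization on the whole domain.

**Lemma 1.** *For every distribution $\pi$ on $G$, some $B\in\mathcal B$ satisfies $\sum_h\pi_h\,(A-B)(h,z)^2\le4\Gamma^2/k$ for all $z$.*

This bound holds for every example and an average classifier. Reweighting exchanges the two roles.

**Lemma 2.** *Given $G$, with $m=|G|$, every client distribution $P$ satisfies*
$$\mathbb E\max_{h\in G}P(A_h-\bar B_h)^2\le8\Gamma^2\ln(em^2)/k.$$

The next lemma describes Algorithm 2. Its noise level is $\tau\le C\ln k/\sqrt{nk}$, whatever the dimension of the feature space.

**Lemma 3.** *Fix $\phi$ with $\|\phi\|_2\le1$ and a measurable $g$ with $|g|\le1$. Let $\xi$ be a standard Gaussian vector. Then $|\mathrm{SIM}|\le e^{k/3}$, and for every $P$,*
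$$\big|\mathbb E\,\mathrm{SIM}-\mathbb E\,g(P\phi+\tau\xi)\big|\le Ck^{-3}.$$

**Theorem 4.** *For every $\mathcal W$, every $P$ and $2\le k\le n/8$, the DISCO score satisfies*
$$|\mathbb ET-V(P)|\le Cd\ln^{3/2}(2k)\,\frac{\gamma(k)}{\sqrt{nk}},\qquad \sqrt{\mathrm{Var}\,T}\le Cke^{k/3}\sqrt{d/n}.$$
*If $\mathcal H$ is finite, the same holds with $v$ replaced by any function that is 1-Lipschitz in the supremum norm.*

**Optimality Analysis.** An average over $N$ clients absorbs this variance when $k$ is a small multiple of $K$. Our main result shows that the resulting error is nearly optimal for every base class.

**Theorem 5.** *There is an absolute constant $N_0$ such that, for every $\mathcal H$, $n\ge1$ and $N\ge N_0$,*
$$\frac{c}{\ln^{3/2}(2K)}\cdot\frac{\gamma(K)}{\sqrt{nK}}\ \le\ \sigma^*(\mathcal H,n,N)\ \le\ Cd\ln^{3/2}(2K)\cdot\frac{\gamma(K)}{\sqrt{nK}}.$$
*The upper bound is attained by averaging one score per client.*

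By (3), this is the discrepancy law stated in the abstract. The lower bound allows the raw data to be pooled, so it is not caused by privacy or communication limits.

**Corollary 6.**

*(a) Selection. Among at most $\sqrt N$ configurations, choose the one with the lowest average score. Its expected suboptimality in (1) obeys the upper bound of Theorem 5.*

*(b) Identical clients. Suppose all clients share one distribution, and the server must output the average of a common local score. For some $\mathcal W$, the worst-case root mean square error for the optimal federated loss still obeys the lower bound of Theorem 5.*

*(c) Identifiability. Let $\mathcal H$ be finite. Suppose two random client distributions $P$ and $P'$ induce the same law on datasets of $n$ examples. Then $\mu_P$ and $\mu_{P'}$ can be coupled so that*
$$\mathbb E\|\mu_P-\mu_{P'}\|_\infty\le Cd\ln^{3/2}(2n)\,\gamma(n)/n.$$

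Up to logarithms, part (c) extends the $O(1/n)$ moment-matching bound for coins to every finite class, with no explicit dependence on its size.

## 6 EVALUATION ON STANDARD MODEL CLASSES

Known discrepancy bounds give explicit rates. Halfspaces in $\mathbb R^p$, $p\ge2$, have discrepancy $\Theta(k^{1/2-1/(2p)})$ [Alexander, 1990, Matoušek, 1995]. Every class of VC dimension $d\ge2$ has discrepancy $O(k^{1/2-1/(2d)})$ [Matoušek, 1995].

Incidence matrices of axis-parallel boxes on $k$ points have $\gamma_2=O(\ln^pk)$ [Matoušek et al., 2020]. An axis-parallel tree with $L$ leaves is a signed sum of $L$ box indicators, so such trees have $\gamma(k)=O(L\ln^pk)$. Restricting these classes to rational parameters does not change their patterns on finite sets.

Table 1: The error $\sigma^*$, up to powers of $\ln K$, for fixed $p$, $L$ and $d$.

| Base class | $N\le e^n$ | $N\ge e^n$ |
|---|---|---|
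| One classifier (previously known) | $(n\ln N)^{-1/2}$ | $n^{-1}$ |
| Trees with $L$ leaves in $\mathbb R^p$ | $(n\ln N)^{-1/2}$ | $n^{-1}$ |
| Halfspaces in $\mathbb R^p$ | $n^{-1/2}(\ln N)^{-1/(2p)}$ | $n^{-1/2-1/(2p)}$ |
| Any VC class, $d\ge2$ (upper bound) | $n^{-1/2}(\ln N)^{-1/(2d)}$ | $n^{-1/2-1/(2d)}$ |

Thus any family of tree ensembles can be scored almost as accurately as a single coin, while some families of halfspace ensembles cannot. The lower bound also supports FLASH's simple score at moderate scale: for fixed $\mathcal H$, no method improves the worst-case error of plain loss averaging by more than about $\sqrt{\ln N}$.

## 7 CONCLUSION

The accuracy with which many small clients can evaluate a configuration is governed by the discrepancy of the base class, and averaging one corrected loss per client nearly attains it.

The result is statistical, and we make no claim that DISCO is computationally efficient. The upper bound covers every $\mathcal W$, whereas the lower bound constructs a hard $\mathcal W$ for each $\mathcal H$ and $K$. A particular model class may be easier. For example, we leave open the exact rate when $\mathcal W$ consists of the individual halfspaces.

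# SUPPLEMENTARY MATERIAL

## A CITED RESULTS

**(F1) Grothendieck's inequality.** For real matrices $M$ and $B$,
$$\sum_{h,z}M_{hz}B_{hz}\le2\gamma_2(B)\max_{s,t}\,s^\top Mt,$$
where $s$ and $t$ range over sign vectors.

**(F2) VC bounds** [Haussler and Welzl, 1987; Giné and Guillou, 2001; Boucheron et al., 2013, Chapter 13]. Consider a countable class of sets of VC dimension $O(d)$, and a sample of size $q$ with empirical distribution $\hat P$.

- (a) $\mathbb E\sup|\hat P-P|^2\le Cd/q$.
- (b) The supremum of the probabilities of the sets missed by the sample has expectation at most $Cd\ln(2q)/q$.
- (c) If every set has probability at most $\rho\le1$, then
$$\mathbb E\sup|\hat P-P|\le C\sqrt{d\rho\ln(e/\rho)/q}+Cd\ln(e/\rho)/q.$$

**(F3) Duality for $\gamma_2$** [Lee et al., 2008]. The norm $\gamma_2(B)$ is the maximum trace norm of $\mathrm{diag}(\pi)^{1/2}B\,\mathrm{diag}(\alpha)^{1/2}$ over probability vectors $\pi,\alpha$.

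**(F4) Restricted invertibility** [Spielman and Srivastava, 2012]. A matrix $L$ with $q$ columns has a submatrix of $\lfloor\|L\|_F^2/(4\|L\|_{\mathrm{op}}^2)\rfloor$ columns whose least singular value is at least $\|L\|_F/(2\sqrt q)$.

**(F5) Classical polynomial bounds.** If a polynomial of degree at most $K$ is bounded by 1 on $[-1,1]$, its $l$-th coefficient has magnitude at most $K^l/l!$ (V. Markov). Every polynomial of degree at most $K$ differs from $|x|$ by at least $c/K$ somewhere on $[-1,1]$ (Bernstein).

## B PROOFS OF THE UPPER BOUNDS

**Proof of Lemma 1.** The quantity $\mathbb E_{\pi\otimes Q}(A-B)^2$ is convex in $B$ and linear in the distribution $Q$ of $z$. By the minimax theorem, it suffices to show for each $Q$ that $A$ is within $2\Gamma/\sqrt k$ of $\mathcal B$ in $L^2(\pi\otimes Q)$. That distance equals

$$\sup_{\|Y\|\le1}\Big(\langle Y,A\rangle-\max_{B\in\mathcal B}\langle Y,B\rangle\Big).$$

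Fix $Y$ with $\|Y\|\le1$. For $s\in\{\pm1\}^G$, put $f_s(z)=\sum_h\pi_hs_hY(h,z)$. Then
$$\max_{B\in\mathcal B}\langle Y,B\rangle=\Gamma\max_sQ|f_s|.$$

Draw $z_1,\dots,z_k$ independently from $Q$. Changing the signs of columns preserves $\gamma_2$, so the matrix $(A(h,z_i))$ has norm at most $\gamma(k)$. By (F1),

$$\frac1k\sum_{i,h}\pi_hY(h,z_i)A(h,z_i)\le\Gamma\max_s\frac1k\sum_i|f_s(z_i)|.$$

The left side has mean $\langle Y,A\rangle$. Let $\varepsilon_i$ be independent fair signs. Symmetrization, followed by the contraction inequality for $|\cdot|$, gives

$$\begin{aligned}
\mathbb E\max_s\frac1k\sum_i|f_s(z_i)|-\max_sQ|f_s|
&\le2\,\mathbb E\max_s\frac1k\sum_i\varepsilon_if_s(z_i)\\
&=2\sum_h\pi_h\,\mathbb E\Big|\frac1k\sum_i\varepsilon_iY(h,z_i)\Big|\le\frac2{\sqrt k}.
\end{aligned}$$

The last step is Cauchy–Schwarz. Multiplying by $\Gamma$ completes the proof. ∎

**Proof of Lemma 2.** We have $e_t(h)\in[0,1]$, and Lemma 1 gives $\sum_h\pi_t(h)e_t(h)\le1/k$. Hence, for every sample,
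$$\sum_h\omega_k(h)\le m(1+1/k)^k\le em.$$

Let $\bar e_t(h)=P(A_h-B_{t,h})^2/(4\Gamma^2)$, which is the conditional mean of $e_t(h)$ given the past. Since $1/(1+x)\le1-x/2$ on $[0,1]$, the conditional mean of $1/(1+e_t(h))$ is at most $\exp(-\bar e_t(h)/2)$. Therefore
$$\exp\Big(\tfrac12\sum_{j\le t}\bar e_j(h)\Big)\Big/\omega_t(h)$$
is a supermartingale starting at 1. As $\omega_k(h)\le em$, it follows that $\mathbb E\exp(\frac12\sum_t\bar e_t(h))\le em$.

Summing over $h$ and applying Jensen's inequality gives
$$\mathbb E\max_h\sum_t\bar e_t(h)\le2\ln(em^2).$$
By convexity, $P(A_h-\bar B_h)^2\le(4\Gamma^2/k)\sum_t\bar e_t(h)$, and the lemma follows. ∎

**Proof of Lemma 3.** Since $|Y_j|\le R$, we have $\|\Psi\|_{L^2}\le e^R$. Plancherel's theorem gives $|\mathrm{SIM}|\le e^{2R}=e^{k/3}$.

Define $\Psi_*(u)=\sqrt{\varrho(u)}\,e^{\mathrm i\langle u,P\phi\rangle}$, a unit vector in $L^2$. As $\sqrt{\varrho(u)}\propto e^{-\tau^2\|u\|^2}$, the function $|\mathcal F\Psi_*|^2$ is the density of $\mathcal N(P\phi,\tau^2I)$. We show that $\mathbb E\Psi$ is close to $\Psi_*$.

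Fix $u$ and condition on $\bar\phi_0$. The $Y_j(u)$ are then independent, with a common mean $\theta\in[-R,R]$. The sum in Step 3 has conditional mean $\sum_{l\le k}(\mathrm i\theta)^l/l!$. This differs from $e^{\mathrm i\theta}$ by at most $R^{k+1}/(k+1)!\le2^{-k}$.

Put $X=\langle u,\bar\phi_1-\bar\phi_0\rangle$. The effect of clipping is bounded by
$$|\theta-\langle u,P\phi-\bar\phi_0\rangle|\le\mathbb E\big[(|X|-R)_+\mid\bar\phi_0\big].$$
Averaging over $\bar\phi_0$, and then taking $u\sim\varrho$ independent of the data, we obtain

$$\|\mathbb E\Psi-\Psi_*\|_{L^2}\le2^{-k}+\big(\mathbb E(|X|-R)_+^2\big)^{1/2}.\tag{4}$$

The vector $\bar\phi_1-\bar\phi_0$ is an average of $b$ independent symmetric vectors of norm at most 2. By the Khintchine–Kahane inequality, its length has $L^\beta$ norm at most $2\sqrt{\beta/b}$. Given the data, $X$ is centered Gaussian with standard deviation $\|\bar\phi_1-\bar\phi_0\|_2/(2\tau)$. Hence

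$$\|X\|_{L^\beta}\le\frac{\beta}{\tau\sqrt b}=\frac Re,\qquad 
\mathbb E(|X|-R)_+^2\le R^{2-\beta}\,\mathbb E|X|^\beta\le R^2e^{-\beta}\le k^{-6}.$$

So (4) is at most $\delta=2^{-k}+k^{-3}$. Since $\Psi$ and $\Psi'$ are independent copies, $\mathbb E\,\mathrm{SIM}=\int g\,|\mathcal F\mathbb E\Psi|^2$. This is within $\delta(2+\delta)\le Ck^{-3}$ of $\int g\,|\mathcal F\Psi_*|^2=\mathbb E\,g(P\phi+\tau\xi)$. ∎

**Proof of Theorem 4.** Put $\zeta=P\phi+\tau\xi$, with $\xi$ independent of the data. For every $h$,

$$\tilde\mu_\zeta(h)-\mu_P(h)=(\hat P-P)(A_h-A_{h^\circ})+(\hat P-P)(A_{h^\circ}-\bar B_{h^\circ})+\tau\langle a_{h^\circ},\xi\rangle.$$

We bound the expected supremum over $h$ of the absolute value of each term. Sauer's lemma gives $\ln(2m)\le Cd\ln k$.

*First term.* Let $\rho=\max\{1/k,\ \sup_hP(h\ne h^\circ)\}$. The sample $S_1$ misses every set $\{h\ne h^\circ\}$, so (F2b) gives $\mathbb E\rho\le Cd\ln k/k$. The function $(A_h-A_{h^\circ})/2$ is a difference of indicators of two sets of the form $\{A_{h'}=1,\,A_{h''}=-1\}$. Such sets have VC dimension $O(d)$, and the two used here have probability at most $\rho$. Applying (F2c) conditionally on $S_1$, and then Jensen's inequality, bounds the term by $Cd\ln k/\sqrt{nk}$.

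*Second term.* Condition on $S_1$ and $S_2$. There are $m$ functions, each bounded by $2\Gamma$. Bernstein's maximal inequality gives the bound
$$C\sqrt{\frac{\ln(2m)}n\max_{h\in G}P(A_h-\bar B_h)^2}+\frac{C\Gamma\ln(2m)}n.$$
By Lemma 2, its expectation is at most $C\Gamma d\ln k/\sqrt{nk}$.

*Third term.* The Gaussian maximal inequality gives
$$\tau\Gamma\sqrt{2\ln(2m)}\le C\Gamma\sqrt d\,\ln^{3/2}(2k)/\sqrt{nk}.$$

Together these show that $\mathbb E\|\tilde\mu_\zeta-\mu_P\|_\infty\le Cd\ln^{3/2}(2k)\,\gamma(k)/\sqrt{nk}$.

Both $v$ and clipping are 1-Lipschitz, so

$$|V(\hat P)+rg(\zeta)-V(P)|\le\|\tilde\mu_\zeta-\mu_P\|_\infty+\big(\|\mu_{\hat P}-\mu_P\|_\infty-r\big)_+.$$

By (F2a), the last term has mean at most $Cd/(nr)=C\sqrt{d/n}/k$. By Lemma 3, applied conditionally on $S_1,S_2,S_3$, replacing $g(\zeta)$ with SIM changes the expectation by at most $Crk^{-3}$. Both amounts are within the claimed bias bound.

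Finally, $|T-V(P)|\le\|\mu_{\hat P}-\mu_P\|_\infty+re^{k/3}$, and (F2a) gives the variance bound. The argument used only the Lipschitz property of $v$. ∎

**Proof of the upper bound in Theorem 5.** If $K<16$, each client reports its minimum training loss. By (F2a) the error is at most $C\sqrt{d/n}$, which suffices.

Otherwise, average the DISCO scores with $k=\lfloor K/8\rfloor$. Since $\gamma(k)\le\gamma(K)$, Theorem 4 gives the required bias. The clients are independent and $N\ge e^{K-1}$, so the standard deviation of the average is at most

$$CKe^{K/24}\sqrt{\frac d{nN}}\le C\sqrt{\frac d{nK}}.\tag{5}$$

Adding the bias and the standard deviation proves the bound. ∎

## C PROOF OF THE LOWER BOUND

We first find points on which the ensembles fill a Euclidean ball. We then choose models in that ball whose optimal loss is far from every polynomial of degree $K$.

**Lemma 7.** *There are $J\le K$ distinct points $x_1,\dots,x_J$ and $s\in(0,1]$ with $s\sqrt J\ge c\gamma(K)/\ln(2K)$ and the following property. Every vector in $\mathbb R^J$ of Euclidean norm at most $s$ equals $(\sum_hw_hh(x_i))_{i\le J}$ for some ensemble $w$.*

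*Proof.* Let $H$ be a sign matrix attaining $\gamma(K)$, with repeated rows removed. By (F3), choose probability vectors $\pi$ and $\alpha$, with $\alpha$ rational, so that
$$M=\mathrm{diag}(\pi)^{1/2}H\,\mathrm{diag}(\alpha)^{1/2}$$
has trace norm at least $\gamma(K)/2$. Its singular values $\lambda_1\ge\lambda_2\ge\cdots$ have squares summing to 1, and at most $K$ are nonzero. Comparison with the harmonic series gives an index $j\le K$ with $j\lambda_j\ge c\gamma(K)/\ln(2K)$. If $j<4$, then $J=s=1$ works.

Suppose $j\ge4$. Let $Q$ multiply the $i$-th left singular vector by $\lambda_j/\lambda_i$ for $i\le j$, and vanish on the orthogonal complement of these vectors. Then $\|Q\|_{\mathrm{op}}\le1$.

Let $q$ be a common denominator of $\alpha$. Form $L$ by repeating column $i$ of $Q\,\mathrm{diag}(\pi)^{1/2}H$ exactly $q\alpha_i$ times. Since $LL^\top=q\,QMM^\top Q^\top$, the matrix $L$ has exactly $j$ nonzero singular values, all equal to $\sqrt q\lambda_j$.

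By (F4), some $J=\lfloor j/4\rfloor$ columns have least singular value at least $s=\sqrt j\lambda_j/2\le1$. They are linearly independent, so they come from distinct points. Since $Q$ is a contraction and $\pi$ is a probability vector,

$$\max_h\Big|\sum_{i\le J}h(x_i)\eta_i\Big|\ge s\|\eta\|_2\qquad\text{for all }\eta\in\mathbb R^J.$$

The left side is the support function of the polytope of ensemble values. That polytope therefore contains the ball of radius $s$. Also $s\sqrt J\ge cj\lambda_j$, as required. ∎

**Lemma 8.** *There is an absolute constant $C_0$ such that the following holds if $J=1$ or $C_0\ln(2K)\le J\le K$. For some finite symmetric set $U$ of unit vectors in $\mathbb R^J$, the function $f(\eta)=\max_{u\in U}\langle u,\eta\rangle$ is at uniform distance at least $cJ^{3/2}/K$ on $[-1,1]^J$ from all polynomials of total degree at most $K$.*

*Proof.* For $J=1$, take $U=\{\pm1\}$ and use (F5).

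Otherwise, let $l_0=\lfloor J/200\rfloor$. There are at most $(200e)^{J/200}\le e^{J/30}$ multilinear monomials of degree at most $l_0$. By Carathéodory's theorem, some distribution $\nu$ on at most $e^{J/30}$ points of $\{\pm1\}^J$ has the same moments up to degree $l_0$ as the uniform distribution on $\{\pm1\}^J$.

Call $\eta\in\{\pm1\}^J$ *far* if $|\langle\eta,\eta'\rangle|\le J/2$ for all $\eta'$ in the support of $\nu$. By Hoeffding's inequality, a uniform $\eta$ is far with probability at least $1-2e^{J/30-J/8}\ge3/4$. Let $U=\{\eta/\sqrt J:\eta\text{ is far}\}$. Then $f\ge0$ everywhere, $f=\sqrt J$ at far points, and $f\le\sqrt J/2$ on the support of $\nu$. Hence

$$\mathbb E_{\mathrm{unif}}f-\mathbb E_\nu f\ge\sqrt J/4.\tag{6}$$

Put $t=J/(2000K)$. Suppose that a polynomial $F$ of degree at most $K$ is within $t\sqrt J/16$ of $f$ on $[-1,1]^J$. Then $|F|\le2\sqrt J$ there. Let $F_l$ be its homogeneous part of degree $l$. For $\eta\in\{\pm1\}^J$, applying (F5) to $\theta\mapsto F(\theta\eta)$ gives

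$$\sum_{l>l_0}t^l|F_l(\eta)|\le2\sqrt J\sum_{l>l_0}\Big(\frac{eKt}l\Big)^l\le2\sqrt J\,2^{-l_0}\le\frac{t\sqrt J}{32}.$$

The middle step uses $eKt/l\le e/10$, and the last holds when $C_0$ is large enough.

Since $f(t\eta)=tf(\eta)$, the polynomial $\sum_{l\le l_0}t^{l-1}F_l$ is within $3\sqrt J/32$ of $f$ on $\{\pm1\}^J$. It has the same mean under both distributions in (6). The left side of (6) is then at most $3\sqrt J/16$, a contradiction. ∎

**Proof of the lower bound in Theorem 5.** Take $J$ and $s$ from Lemma 7. If $J<C_0\ln(2K)$, then $\gamma(K)\le C\ln^{3/2}(2K)$, and we use one point with $J=s=1$ instead. In either case Lemma 8 applies, and

$$s\sqrt J\ge c\gamma(K)/\ln^{3/2}(2K).\tag{7}$$

*The model class.* For each $u\in U$, include in $\mathcal W$ one ensemble whose values on $x_1,\dots,x_J$ are $su$. Put $\epsilon=\frac1{10}\sqrt{K/n}$. For $\eta\in[-1,1]^J$, let $P_\eta$ be uniform on these points, with $\mathbb E[y\mid x_i]=\epsilon\eta_i$. Then

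$$V(P_\eta)=\frac12-\frac{\epsilon s}{2J}f(\eta).$$

*Two populations.* By Lemma 8 and the Hahn–Banach and Riesz theorems, there are probability measures $\nu_0,\nu_1$ on $[-1,1]^J$ with equal moments up to degree $K$, under which the means of $f$ differ by at least $cJ^{3/2}/K$. In population $a\in\{0,1\}$, each client independently draws $\eta\sim\nu_a$ and samples from $P_\eta$. Writing $v_a=\mathbb E_{\nu_a}V(P_\eta)$, we have

$$|v_1-v_0|\ge c\epsilon s\sqrt J/K.\tag{8}$$

*Indistinguishability.* Let $P_0$ be the distribution with $\eta=0$. A dataset $(x_{i_t},y_t)_{t\le n}$ from $P_\eta$ has density $\prod_t(1+\epsilon y_t\eta_{i_t})$ with respect to $P_0^n$. Expand this product over subsets of $\{1,\dots,n\}$. Terms belonging to different subsets are orthogonal under $P_0^n$, and subsets of size at most $K$ contribute equally to the two mixtures. The squared $L^2(P_0^n)$ distance between the mixture densities is therefore at most

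$$4\sum_{K<l\le n}\binom nl\epsilon^{2l}\le4\sum_{l>K}(e/100)^l\le\frac4{35}\,36^{-K}.$$

If $K=n$, the first sum is empty and the mixtures coincide. Otherwise $K\ge\ln N$, and the total variation distance for one client is at most $6^{-K}/5\le1/(5N)$. In both cases, the laws of all $nN$ examples are within $1/5$ in total variation. Every estimator thus satisfies

$$\mathbb E_0|\hat V-v_0|+\mathbb E_1|\hat V-v_1|\ge\tfrac45|v_1-v_0|.$$

*Returning to $\bar V$.* The values $V(P_\eta)$ lie in an interval of length $\epsilon s/(2\sqrt J)$, so $\mathbb E_a|\bar V-v_a|\le\epsilon s/(2\sqrt{JN})$. By (8) and $K\le\ln N+1$, this is at most $|v_1-v_0|/5$ once $N\ge N_0$. Hence $\mathbb E_a|\hat V-\bar V|\ge|v_1-v_0|/5$ in one of the two populations. The supremum over fixed $P_1,\dots,P_N$ is at least this average. Substituting (7) and (8) gives

$$\sigma^*(\mathcal H,n,N)\ge\frac{c\,s\sqrt J}{\sqrt{nK}}\ge\frac{c\,\gamma(K)}{\ln^{3/2}(2K)\sqrt{nK}}.\qquad∎$$

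## D PROOF OF COROLLARY 6

(a) The suboptimality is at most twice the largest estimation error. Over at most $\sqrt N$ configurations, the expected largest error is at most the largest bias plus $N^{1/4}$ times the largest standard deviation. Inequality (5) remains true when its left side is multiplied by $N^{1/4}$, because $N\ge e^{K-1}$. The same standard deviation bound covers the plain training loss used when $K<16$.

(b) Suppose the average of a score has root mean square error at most $\delta$ whenever the clients are identical. Then under every $P$, the score has bias at most $\delta$ and variance at most $N\delta^2$. For arbitrary $P_1,\dots,P_N$, its average therefore has expected error at most $2\delta$. The lower bound of Theorem 5 applies to this estimator.

(c) The claim is trivial for $n<16$. Otherwise, take any 1-Lipschitz $v$ and apply Theorem 4 with $k=\lfloor n/8\rfloor$. The score has the same expectation under both populations, so $|\mathbb Ev(\mu_P)-\mathbb Ev(\mu_{P'})|$ is at most twice the bias bound. Kantorovich–Rubinstein duality gives the coupling. ∎
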